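\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qhat}{\hat q}
\newcommand{\slo}{s_{\mathrm{lo}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fullproof}[1]{\emph{Full proof:} Section~\ref{#1}.}

\begin{document}

\title{Memory or Re-Checks: The Exchange Rate of Two-Stage Conformal Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A search for the narrowest conformally calibrated interval of a quantile-averaged ensemble can run in two stages: a mergeable state of $D$ counters screens the weight vectors, and $k$ of them are re-checked exactly from the rows. We ask how much state a re-check saves, for $d+1$ members and regret $\epsilon$, and find two laws. If the pick competes with all weight vectors at the exact conformal rank, the resources only add: $\epsilon D+k=\Theta(\epsilon^{-d})$ for blocks of at least $d+1$ rows. If the competitors must cover an extra fraction $\eta$ of the calibration blocks, for any fixed positive $\eta$ below the miscoverage level, the resources multiply: $Dk=\epsilon^{-d}$ up to logarithmic factors, along the whole curve. In particular, $O(\epsilon^{-d/2}\log(1/\epsilon))$ counters and $O(\epsilon^{-d/2})$ re-checks suffice together. The upper bound is a new screen that hashes a coarse histogram of the rows, cuts the arrangement it describes and lists a small lattice in each piece. Its state merges and retracts exactly and is built before $\epsilon$ is chosen. The lower bounds hold for all deterministic mergeable states and adaptive re-checks. The multiplicative one rests on a maximal inequality for the Radon transform and holds already for single rows.
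\end{abstract}

\section{Introduction}

A forecasting system that serves a weighted average of member quantiles often picks the weights long after the data were stored. For each group of calibration blocks it looks for the weight vector $w$ whose split-conformal interval is narrowest, and an exact evaluation of one $w$ scores every row of the group. Liu et al.~\cite{calqa} reduce this cost with CALQA, a mergeable state of score histograms at a net of weight vectors. In their experiments the state ranks $10^4$ candidates and the best 100 are re-checked from the rows. They also study how large a state must be to score every $w$ within $\epsilon$ on a $d$-dimensional simplex: net histograms take order $\epsilon^{-(1+d)}$ counters, and every integer-additive state takes $\Omega(\epsilon^{-(1+d/2)})$.

Those bounds concern the first stage alone, while the plan has a second resource. \emph{How much state does a re-check save?} One would hope that a state of resolution $\delta\gg\epsilon$ locates the optimum roughly and that $(\delta/\epsilon)^d$ re-checks finish the job. The obstacle is that the calibrated width is not convex in $w$. At resolution $\delta$ it can look flat and still have a dip of depth $\epsilon$ at any of $\epsilon^{-d}$ places.

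\begin{table}[!t]
\centering\scriptsize
\caption{Plans with regret $\epsilon$ (constant factors omitted).}
\label{tab:plans}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}llll@{}}
\toprule
Plan & Counters $D$ & Re-checks $k$ & Rank slack\\
\midrule
Exact search on a net $N$ & $0$ & $\epsilon^{-d}$ & none\\
Net histograms~\cite{calqa} & $\epsilon^{-(1+d)}$ & $0$ & none\\
Split net (Thm.~\ref{thm:exact}) & $(|N|-k)/\epsilon$ & $k$ & none\\
Cutting screen (Thm.~\ref{thm:screen}) & $\delta^{-d}\log(2/\delta)$ & $(\delta/\epsilon)^d$ & fixed $\eta>0$\\
\bottomrule
\end{tabular}
\end{table}

The answer depends on the benchmark (Table~\ref{tab:plans}). Against the exact conformal rank the hope fails. The best plan, up to constants, stores histograms at some net points and re-checks all the others, so a re-check saves one histogram. Now let the benchmark cover an extra fraction $\eta$ of the blocks, while the pick keeps its nominal rank. A dip must then be supported by $\eta n$ of the $n$ blocks. This confines the dips that matter to a bounded number of convex regions, which a coarse state can find, and $k$ re-checks divide the state size by $k$.

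We make three contributions.
\begin{itemize}
\item \emph{Operator.} The cutting screen, an integer-additive state of size $O(\delta^{-d}\log(2/\delta))$. For any $\epsilon\le\delta$ chosen at query time, it yields a shortlist of $O((\delta/\epsilon)^d)$ weight vectors with regret $\epsilon$ under slack (Theorem~\ref{thm:screen}).
\item \emph{Additive law.} Matching bounds $\epsilon D+k=\Theta(\epsilon^{-d})$ at the exact rank (Theorem~\ref{thm:exact}).
\item \emph{Multiplicative law.} A lower bound $Dk\log k=\Omega(\epsilon^{-d})$ under slack, which makes the cutting screen optimal up to logarithmic factors (Theorem~\ref{thm:slack}, Corollary~\ref{cor:rate}).
\end{itemize}
All results are worst-case bounds for a fixed number of members. We report no experiments.

\section{Related Work}

\emph{Conformal screening.} The scores, the state classes and the two-stage plan are those of Liu et al.~\cite{calqa}, who build on conformalized quantile regression~\cite{cqr}. Our lower bounds use their linear rows and their idea of padding multisets that share a state. Their regret bound for the two-stage plan is the net distance plus a grid gap, whatever the number of re-checks. The statistical cost of selecting among conformal procedures~\cite{yang} is a separate matter from the computational cost studied here.

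\emph{Optimising a quantile.} Minimising a Lipschitz function from values alone takes order $\epsilon^{-d}$ evaluations, by hiding a dip. That argument, and the device of shrinking a convex set towards a good point, are classical~\cite{ny}. With access to all rows, our problem is linear programming with violated constraints~\cite{violations}. Allowing an error in both value and rank goes back at least to work on least-median regression~\cite{lms}. Cuttings~\cite{cf,mcut} are a standard tool for searching arrangements. We compute one for a surrogate arrangement decoded from a sketch and transfer it to the true rows.

\emph{Sketches and lower bounds.} Our state combines the quadtree decomposition of approximate range counting~\cite{am,fm} with expander sketches~\cite{bgiks}. Random samples and merge-and-reduce summaries~\cite{bagchi,mergeable} give rank error $\eta$ in space independent of $\epsilon$. They are not deterministic functions of the multiset and cannot be refilled after deletions, so they lie outside the class of~\cite{calqa} and of this paper. Passing from a path-independent state to its kernel lattice is an idea of Ganguly~\cite{ganguly}, developed in~\cite{lnw}. The smoothing property of the Radon transform is classical~\cite{natterer}, as is the use of spectra for range-counting lower bounds~\cite{chazelle}. Memory has been traded against passes for selection~\cite{mp} and for LP-type problems~\cite{cgw}, and sketch dimension against the cost of searching for a random target~\cite{msv}. We know of no earlier trade-off between the size of a state and the number of evaluations of a quantile objective.

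\section{Preliminaries and Problem}

\emph{Rows and blocks.} There are $K=d+1\ge2$ members, and weights lie in the simplex $\Delta_K$, with lattice nets $N_g=\Delta_K\cap\frac1g\Z^K$. A row $o=(q^a,q^b,y)$ consists of lower and upper quantile vectors in $\R^K$ and an outcome. Its scale $\sigma_o$ is the largest of four numbers: the ranges (maximum minus minimum entry) of $q^a$ and of $q^b$, the mean entry of $q^b-q^a$, and a constant $\sigma_0>0$. Its two \emph{forms} are $(q^a-y\one)/\sigma_o$ and $(y\one-q^b)/\sigma_o$; each has range at most 1. A block $U$ has between 1 and $\ell$ rows, and its score is
\[
S_U(w)=\max\{\ip wa: a\text{ a form of a row of }U\}.
\]
So $S_U(w)\le s$ means that the ensemble interval, widened by $s\sigma_o$ on each side, covers every row of $U$. The score is $\frac12$-Lipschitz in $\ell_1$~\cite[Lemma~1]{calqa}.

\emph{Shift and width.} Fix $\alpha\in(0,\frac12]$, a slack $\eta\in[0,\alpha)$ and a window $I=[\slo,\slo+B]$ with $\slo\ge0$ and $B>0$. For a multiset $A$ of $n$ blocks let $\kappa=\lceil(1-\alpha)(n+1)\rceil$. Let $\qhat^\eta_A(w)$ be the $(\kappa+\lfloor\eta n\rfloor)$-th smallest score at $w$, or $+\infty$ if this rank exceeds $n$. Put
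\[
f_A^\eta(w)=\ip w{\bar\beta}+2\qhat_A^\eta(w),
\]
where $\bar\beta$ is the mean of $(q^b-q^a)/\sigma_o$ over the rows. Then $\qhat_A=\qhat^0_A$ is the exact conformal shift and $f_A=f^0_A$ is the calibrated width.

\begin{definition}[States and plans]
A \emph{state} is a map $\Phi$ on finite multisets of blocks. It is \emph{mergeable} if $\Phi(A)$ and $\Phi(A')$ determine $\Phi(A\uplus A')$. It has \emph{size at most $D$} if, for every finite set $X$ of blocks, it takes $O_X(n^D)$ values on the $n$-element multisets over $X$. A \emph{$(D,k)$-plan} is a mergeable state of size at most $D$ with a deterministic procedure that reads $\Phi(A)$, $n$ and $\bar\beta$, asks for $\qhat_A(w)$ at up to $k$ adaptively chosen points, and outputs $\hat w\in\Delta_K$.
\end{definition}

An \emph{integer-additive} state $\Phi(A)=\sum_{U\in A}\varphi(U)\in\Z^D$ is mergeable, has size at most $D$ and retracts blocks by subtraction. Our upper bounds use such states. As in~\cite{calqa}, $\bar\beta$ comes from $K+1$ running sums kept beside the state.

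\begin{problem}[Screened search]
A plan is \emph{$(\epsilon,\eta)$-accurate} if
\begin{equation}\label{eq:acc}
f_A(\hat w)\le f^\eta_A(w^*)+\epsilon
\end{equation}
for every $A$ and every $w^*\in\Delta_K$ with $\qhat_A^\eta(w^*)\in I$. For which pairs $(D,k)$ does such a plan exist?
\end{problem}

\emph{Linear rows.} Let $\zeta\in\R^K$ have range at most 1 and entries at least $-\frac12$. The row $(\sigma_0\zeta,\sigma_0(\zeta+\one),0)$ has scale $\sigma_0$, score $\ip w\zeta$ and $(q^b-q^a)/\sigma_o=\one$~\cite[Lemma~3(a)]{calqa}. We call it \emph{linear}. For $t\ge0$, the \emph{flat} $F_t$ is the one-row block with $\zeta=t\one$. For $u\in\Delta_K$, the \emph{cone} $C_{u,t}$ is the block of the $K$ linear rows $\zeta=\frac12e_i+(t-\frac12u_i)\one$. Its score is
\[
t+\tfrac12\max_i(w_i-u_i)\ \ge\ t .
\]

\emph{Running example.} Put $\gamma=(\alpha-\eta)/4$ and let $t\in I$. Take a large multiset with shares $1-\alpha-\gamma$ of $F_t$, $3\gamma$ of $F_{t+\epsilon}$ and $\eta+2\gamma$ of $C_{u,t}$. Its shift is the minimum of $t+\epsilon$ and the cone's score, and $\qhat^\eta(u)=t$. An accurate pick must therefore lie in the dip, within $\ell_1$ distance $4d\epsilon$ of $u$.

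Let $u$ be at the largest distance $\rho>4d\epsilon$ from a CALQA net. All net thresholds are then equal, so CALQA orders candidates by their distance to the net. Every candidate within $\rho-4d\epsilon$ of the net comes before every acceptable one. A trade-off thus needs a screen other than ranking by an upper bound.

\section{The Cutting Screen}

\subsection{State and Query}

We use two published results.

\begin{lemma}[Cuttings and null spaces]\label{lem:tools}
(a)~\cite{cf,mcut} Given $r\ge1$ and finitely many hyperplanes in $\R^K$ with nonnegative weights of total $W$, there is a cover of $\R^K$ by $O_K(r^K)$ closed, possibly unbounded simplices such that the hyperplanes meeting the interior of any one have weight at most $W/r$.

(b)~\cite[Prop.~6, Lemma~16]{bgiks} For $N,b\ge1$ and $\theta\in(0,1)$ there is a $0/1$ matrix $\Gamma$ with $N$ columns and $O(b\theta^{-2}\log 2N)$ rows such that $\Gamma z=0$ implies $\sum_{i\in J}|z_i|\le\theta\norm z_1$ for all $|J|\le b$. (For $N<4b$ take the identity.)
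\end{lemma}

\begin{definition}[Hashed form histogram]\label{def:state}
Fix $\delta\in(0,1]$ and $\eta>0$, and put $\theta=\eta/(6\ell)$. Level $j$ divides $\mathcal Q=[\slo-1,\slo+B+2)^K$ into $2^{jK}$ equal half-open cubes, called cells. Let $L$ be the first level whose side is at most $\delta$. The vector $h$ counts the forms of $A$ in each cell of level $L$; forms outside $\mathcal Q$ are ignored. For a vector $z$ on these cells, $z^{(j)}$ holds its sums over the cells of level $j$. Let $\Gamma_j$ be given by Lemma~\ref{lem:tools}(b) with $N=2^{jK}$ and
\[
b_j=2K(K+1)2^{jd},\qquad \theta_j=\tfrac\theta4\bigl(\tfrac34\bigr)^{L-j}.
\]
The state is $\Phi(A)=(\norm h_1,\Gamma_0h^{(0)},\dots,\Gamma_Lh^{(L)})$.
\end{definition}

The query works in the $K$-dimensional prism $\mathcal P=\Delta_K\times[\slo,\slo+B+\delta]$. A form $a$ defines there the affine function $g_a(w,t)=\ip wa-t$, and we put $\Lambda(w,t)=\ip w{\bar\beta}+2t$. Given $\epsilon\le\delta$, the query has four steps.
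\begin{enumerate}
\item \emph{Decode.} By linear programming, find a real vector $h'\ge0$ that produces the same state as $h$.
\item \emph{Cut.} For each cell of level $L$ with centre $a$, give the hyperplane $g_a=0$ the weight of that cell in $h'$. Apply Lemma~\ref{lem:tools}(a) with $r=1/\theta$, intersect with $\mathcal P$ and triangulate. This covers $\mathcal P$ by $O_K(\theta^{-K})$ full-dimensional simplices $\Sigma$.
\item \emph{Cap.} Keep the part $\Sigma^\circ=\{p\in\Sigma:\Lambda(p)\le\min_\Sigma\Lambda+4\delta\}$.
\item \emph{List.} Put $g=\lceil8K\delta/\epsilon\rceil$. For each $\Sigma$, project the vertices of $\Sigma^\circ$ to $\Delta_K$. List every convex combination of $K$ of these points (repeats allowed) with coefficients in $\frac1g\Z$.
\end{enumerate}
The plan re-checks the list and returns its narrowest member.

\subsection{Regret of the Shortlist}

\begin{lemma}[Crossing transfer]\label{lem:cross}
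For each simplex $\Sigma$ of step 2, at most $\eta n$ forms $a\in\mathcal Q$ of $A$, counted with multiplicity, satisfy both $\min_\Sigma g_a\le-\delta$ and $\max_\Sigma g_a\ge\delta$.
\end{lemma}
\emph{Intuition.} The forms that cross $\Sigma$ fill a region bounded by $K+1$ hyperplanes. Such a region needs only $O(2^{jd})$ cells of level $j$, so the hashes determine its count, and the cutting makes that count small for $h'$. \fullproof{app:cross}

\begin{theorem}[Cutting screen]\label{thm:screen}
Let $0<\eta<\alpha$ and $\delta\in(0,1]$. The state of Definition~\ref{def:state} is integer-additive with
\[
D=O\bigl((\ell/\eta)^2\,\delta^{-d}\log(2/\delta)\bigr)
\]
counters. For every $\epsilon\in(0,\delta]$ the query lists
\[
k=O\bigl((\ell/\eta)^K(\delta/\epsilon)^d\bigr)
\]
weight vectors, and the narrowest of them satisfies~\eqref{eq:acc}. The constants depend only on $K$ and $B$. The state depends on neither $\epsilon$ nor $\alpha$, and the list does not depend on $\alpha$.
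\end{theorem}
\emph{Intuition.} Lift the benchmark $(w^*,\qhat^\eta(w^*))$ by $\delta$ and take the simplex that contains it. Discard the blocks with a form that crosses this simplex; the slack pays for them. The other covered blocks have a convex maximum score, and on the cap the resulting width is within $O(\delta)$ of the benchmark. A copy of the cap, shrunk towards $w^*$ by a factor of order $\epsilon/\delta$, is then within $\epsilon$, and it contains a listed point. \fullproof{app:screen}

In the running example the histogram knows the forms of the cone up to $\delta$, which places $u$ in a region of diameter $O(\delta)$. In general the regions need not be small. It is enough that they are few and convex.

\section{State Size Against Re-Checks: Two Laws}

Both lower bounds hide a dip at many places without changing the state. In the next lemma, $S(w)$ is the score of a random block.

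\begin{lemma}[Dips that share a state]\label{lem:dips}
Fix an $(\epsilon,\eta)$-accurate $(D,k)$-plan and a finite set $X$ of blocks of linear rows. There is a subspace $V\subseteq\R^X$ of codimension at most $D+1$, whose vectors sum to zero, with the following property.

Let $P_i=p_0+p_i$, $1\le i\le M$, be probability measures, where $p_0\ge0$ is a finitely supported measure on flats, $p_i\in\R^X_{\ge0}$ and $p_i-p_1\in V$. Suppose that $t-\epsilon\in I$, and that pairwise disjoint sets $W_i\subseteq\Delta_K$ and points $w_i\in\Delta_K$ satisfy
\begin{enumerate}
\item[(D1)] $P_i(S(w)<t)<1-\alpha<P_i(S(w)\le t)$ for all $w\notin W_i$;
\item[(D2)] $P_i(S(w_i)<\slo)<1-\alpha$ and\\ $P_i(S(w_i)\le t-\epsilon)>1-\alpha+\eta$.
\end{enumerate}
Then $M\le k+1$.
\end{lemma}
\emph{Intuition.} Differences of multisets with equal states form a lattice, and $V$ is its span. Large multisets with distributions close to the $P_i$ share one state. A re-check outside $W_i$ returns $t$, so each re-check excludes at most one of them. \fullproof{app:dips}

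\begin{theorem}[Exact rank: the resources add]\label{thm:exact}
Let $\eta=0$ and $\epsilon\le1/(2K)$.

(a) If $\ell\ge K$, every $(\epsilon,0)$-accurate $(D,k)$-plan satisfies
\[
k+1+\frac{D+1}{\lfloor B/\epsilon\rfloor+1}\ \ge\ \binom{g+d}{d},\qquad g=\Bigl\lfloor\frac1{2K\epsilon}\Bigr\rfloor .
\]

(b) Let $N=N_{\lceil2K/\epsilon\rceil}$. For every $\ell$ and $0\le k\le|N|$ there is an $(\epsilon,0)$-accurate plan with $k$ re-checks and $(\lceil4B/\epsilon\rceil+2)(|N|-k)$ integer-additive counters.
\end{theorem}
\emph{Intuition.} Place cones at all net points and at $B/\epsilon$ levels. At some level the state has only about $\epsilon D/B$ dimensions that cannot be cancelled by cones of higher levels, and those cones do not affect the dip. So the state rules out only that many net points. \fullproof{app:exact}

Thus, for $\ell\ge K$ and small $\epsilon$, the optimal state size remains $\Theta(\epsilon^{-(1+d)})$ until $k$ reaches a constant multiple of $\epsilon^{-d}$. The condition $\ell\ge K$ holds on the five panels of~\cite{calqa}, whose blocks have 13 to 48 rows for at most 12 members.

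This construction does not survive slack, since each dip carries a tiny share of the blocks. We replace the cone by a \emph{pencil}: a constant share of single rows, of all slopes, whose score graphs pass through one point $(u,s)$. A linear measurement of a pencil is a value of a Radon transform. We need to control these values at many $u$ simultaneously.

Let $\T=\R/\Z$, and give $\Xi=[-\frac12,\frac12]^d\times\T$ Lebesgue measure. For a function $\psi$ on $\T$, $u\in\R^d$ and $s\in\T$, define
\[
\psi_{u,s}(x,c)=\psi(c-s+\ip xu),\qquad(x,c)\in\Xi .
\]

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $\epsilon,\delta>0$ and $1\le\tau_0\le1/\delta$. Let $\psi\in L^2(\T)$ be real, with Fourier coefficients that vanish for $|\tau|\le\tau_0$ and satisfy $|\hat\psi(\tau)|\le\min(1,1/(\epsilon|\tau|))$. Then, for all real $\phi\in L^2(\Xi)$,
\begin{multline*}
\int_\T\sum_Q\sup_{u\in Q}|\ip\phi{\psi_{u,s}}|^2\,ds\\
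\le C_d\,(\tau_0\delta)^{-d}\log\Bigl(2+\frac1{\epsilon\tau_0}\Bigr)\norm\phi_2^2,
\end{multline*}
where $Q$ ranges over the cubes of the grid $\delta\Z^d$.
\end{lemma}
\emph{Intuition.} At frequency $\tau$ the transform gains a factor $\tau^{-d}$ in squared norm, and taking suprema loses $\tau^d$. The logarithm counts the dyadic frequencies up to $1/\epsilon$. \fullproof{app:max}

\begin{theorem}[Rank slack: the resources at best multiply]\label{thm:slack}
Let $0\le\eta<\alpha$ and $\ell\ge1$. Every $(\epsilon,\eta)$-accurate $(D,k)$-plan satisfies
\[
(D+1)(k+2)\log(k+2)\ \ge\ c\,\epsilon^{-d},
\]
where $c>0$ depends only on $K$, $B$ and $\alpha-\eta$.
\end{theorem}
\emph{Intuition.} If $D$ is well below $\delta^{-d}$, there are a cube $Q$ of side $\delta$ and a level $s$ at which the state barely sees the high frequencies of any pencil. The low frequencies hardly change within $Q$. One small common background then absorbs all the differences, and $(\delta/\epsilon)^d$ pencils share a state. \fullproof{app:slack}

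\begin{corollary}[Exchange rate]\label{cor:rate}
Fix $K$, $B$, $\ell$ and $0<\eta<\alpha$. Let $D^*(k)$ be the infimum of the sizes of $(\epsilon,\eta)$-accurate plans with $k$ re-checks. There are constants $c,C>0$ and $k_0\ge2$ such that, for $k_0\le k\le\epsilon^{-d}$,
\[
\frac{c\,\epsilon^{-d}}{k\log k}-1\ \le\ D^*(k)\ \le\ \frac{C\,\epsilon^{-d}\log(2/\epsilon)}{k}.
\]
\end{corollary}

The upper bound is met by a fixed shortlist, while the lower bound allows adaptive re-checks. Adaptivity therefore gains at most logarithmic factors.

\section{Conclusion}

At the exact conformal rank, a re-check saves the histogram of one net point. With any fixed rank slack, $k$ re-checks divide the state size by $k$, up to logarithmic factors, and no deterministic mergeable state does better. The lower bounds use large calibration sets and a re-check that returns only the shift. The constants of the cutting screen grow at least exponentially in $K$, and we do not claim that it is faster than CALQA in practice. We leave open the logarithmic factors, the transition between the two laws when $\eta$ is a power of $\epsilon$, and the exact-rank trade-off for blocks of fewer than $K$ rows.

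\appendices
\section{Proofs}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\thesubsectiondis}{\thesection.\arabic{subsection}}

\subsection{Proof of Lemma~\ref{lem:cross} (crossing transfer)}\label{app:cross}
\begin{IEEEproof}
Let $\mathcal X$ be the set of $a\in\R^K$ for which $g_a$ takes both a positive and a negative value on $\Sigma$. Let $Y$ be the union of the cells of level $L$ contained in $\mathcal X$. If $a$ and $a'$ share such a cell, then $|g_a-g_{a'}|\le\norm{a-a'}_\infty<\delta$ on $\mathcal P$. So every form counted in the lemma lies in $Y$, and it suffices to show $h(Y)\le\eta n$.

\emph{Step 1 (few cells).} $Y$ is the disjoint union of the maximal cells, of levels at most $L$, contained in $\mathcal X$. Membership in $\mathcal X$ depends only on the signs of $g_a$ at the $K+1$ vertices of $\Sigma$. The parent of a maximal cell meets $\mathcal X$ but is not contained in it. It therefore meets one of the $K+1$ hyperplanes $\{a:\ip wa=t\}$, where $(w,t)$ is a vertex of $\Sigma$.

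Group the cells of level $j-1$ into $2^{(j-1)d}$ columns along the axis on which $w$ is largest. Within a column, that coordinate varies on the hyperplane by at most $d$ cell sides. So the hyperplane meets at most $K$ cells per column. Hence level $j\ge1$ has at most $2^K(K+1)K2^{(j-1)d}=b_j$ maximal cells, and level 0 has at most one.

\emph{Step 2 (transfer).} Put $z=h-h'$. Then $\Gamma_jz^{(j)}=0$ for each $j$, and $\norm{z^{(j)}}_1\le\norm z_1\le2\norm h_1$, because $h'\ge0$ has the same total as $h$. Lemma~\ref{lem:tools}(b), Step~1 and $\sum_j\theta_j\le\theta$ give $|z(Y)|\le2\theta\norm h_1$.

The centre of each cell in $Y$ defines a hyperplane that meets the interior of $\Sigma$, so $h'(Y)\le\theta\norm h_1$. As $\norm h_1\le2\ell n$, we get $h(Y)\le6\theta\ell n=\eta n$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:screen} (cutting screen)}\label{app:screen}
\begin{IEEEproof}
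\emph{Step 1 (sizes).} The state is an integer linear image of $h$, which is a sum over blocks. Since $\frac{16}9 2^{-d}<1$, its length is
\[
O\Bigl(\sum_{j\le L}b_j\theta_j^{-2}(L+1)\Bigr)=O\bigl(\theta^{-2}2^{Ld}(L+1)\bigr),
\]
and $2^L\le2(B+3)/\delta$. Each cap has $O_K(1)$ vertices and contributes $O_K(g^d)$ points. This gives the bounds on $D$ and $k$.

\emph{Step 2 (surviving blocks).} Let $s^*=\qhat^\eta_A(w^*)\in I$ and $f^*=f_A^\eta(w^*)=\Lambda(w^*,s^*)$. Choose $\Sigma$ containing $p^*=(w^*,s^*+\delta)$. At least $\kappa+\lfloor\eta n\rfloor$ blocks have $S_U(w^*)\le s^*$. Remove those that have a form counted in Lemma~\ref{lem:cross}. At least $\kappa$ blocks survive.

Let $a$ be a form of a surviving block. We claim that
\begin{equation}\label{eq:safe}
\ip va\le t+\delta\qquad\text{for all }(v,t)\in\Sigma .
\end{equation}
If $a\in\mathcal Q$, this holds because $g_a(p^*)\le-\delta$ and $a$ is not counted in the lemma. If $a\notin\mathcal Q$, then, as its range is at most 1, its entries are all above $\slo+B$ or all below $\slo$. The first case contradicts $\ip{w^*}a\le s^*$. In the second, $\ip va<\slo\le t$.

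\emph{Step 3 (interpolation).} Let $(v,t)\in\Sigma$, $\mu\in[0,1]$ and $w=(1-\mu)w^*+\mu v$. By~\eqref{eq:safe} and linearity, every surviving block has score at most $(1-\mu)s^*+\mu(t+\delta)$ at $w$. So $\qhat_A(w)$ is at most this value, and
\begin{equation}\label{eq:interp}
f_A(w)\le(1-\mu)f^*+\mu\bigl(\Lambda(v,t)+2\delta\bigr).
\end{equation}

\emph{Step 4 (a listed point is good).} Suppose $\min_\Sigma\Lambda\le f^*-2\delta$. A vertex $(v,t)$ of $\Sigma$ attaining the minimum is a vertex of $\Sigma^\circ$, so $v$ is listed. Then~\eqref{eq:interp} with $\mu=1$ gives $f_A(v)\le f^*$.

Otherwise $\Lambda(p^*)=f^*+2\delta<\min_\Sigma\Lambda+4\delta$, so $p^*\in\Sigma^\circ$. Moreover $\Lambda\le\Lambda(p^*)+4\delta=f^*+6\delta$ on $\Sigma^\circ$. By Carath\'eodory's theorem, $w^*=\sum_{i\le K}\lambda_iv_i$ is a convex combination of $K$ projected vertices of $\Sigma^\circ$.

Take $\mu=\epsilon/(8\delta)$, so that $\mu g\ge K$. The numbers $\lceil(1-\mu)g\lambda_i\rceil$ sum to at most $g$. Hence there are integers $n_i\ge(1-\mu)g\lambda_i$ with sum $g$. The listed point $w=\frac1g\sum_in_iv_i$ equals $(1-\mu)w^*+\mu v$ for a convex combination $v$ of the $v_i$, and $(v,t)\in\Sigma^\circ$ for some $t$. Now~\eqref{eq:interp} gives $f_A(w)\le f^*+8\mu\delta=f^*+\epsilon$.
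\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:dips} (dips that share a state)}\label{app:dips}
\begin{IEEEproof}
\emph{Step 1 (the subspace).} Identify multisets over $X$ with $\Z^X_{\ge0}$, and let
\[
\mathcal L=\{x-x':|x|=|x'|,\ \Phi(x)=\Phi(x')\}.
\]
By mergeability $\mathcal L$ is a group. Let $V$ be its real span and $r$ the codimension of $V$. Choose $r$ blocks whose unit vectors are independent modulo $V$. The $\binom{n+r-1}{r-1}$ multisets of size $n$ over these blocks have distinct states. Hence $r-1\le D$.

\emph{Step 2 (equal states).} The conditions $p_i\ge0$ and $p_i-p_1\in V$ define a rational polyhedral cone. So they are satisfied by rational vectors $p_i'$ arbitrarily close to the $p_i$. For a suitable integer $Q\ge1$, the vectors $x_i=Qp_i'$ are integral and $x_i-x_1\in\mathcal L$. Write $x_i-x_1=y_i-y_i'$ with $\Phi(y_i)=\Phi(y'_i)$, and put $y=\sum_iy_i'$.

In any multiset that contains $y_i'$, replacing $y_i'$ by $y_i$ preserves the state. Each multiset $y+(T-j)x_1+jx_i$ with $0\le j<T$ contains $y_i'$. So $T$ replacements give $\Phi(y+Tx_i)=\Phi(y+Tx_1)$ for every $T$. Let $A_i$ be $y+Tx_i$ together with the flats $\lfloor TQp_0\rfloor$. The $A_i$ have the same size $n$, the same state and $\bar\beta=\one$. By the choice of $p_i'$ and then of $T$, we can make $n$ arbitrarily large and the empirical distribution of $A_i$ arbitrarily close to $P_i$ in total variation.

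\emph{Step 3 (adversary).} Each $P_i$ has finite support, so the strict inequalities (D1) and (D2) hold with a margin independent of $w$. As $\kappa/n\to1-\alpha$, we may assume
\[
\qhat_{A_i}(w)=t\ \ (w\notin W_i),\qquad \qhat^\eta_{A_i}(w_i)\in[\slo,t-\epsilon].
\]
Suppose $M\ge k+2$. Run the plan on the common state and answer $t$ to every re-check. The re-checked points and the output $\hat w$ miss some $W_i$, so this is the plan's run on $A_i$. But $f_{A_i}(\hat w)=1+2t\ge f^\eta_{A_i}(w_i)+2\epsilon$, which contradicts~\eqref{eq:acc}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact} (exact rank)}\label{app:exact}
\begin{IEEEproof}
(a) \emph{Step 1 (cones).} Let $T=\lfloor B/\epsilon\rfloor+1$ and $t_j=\slo+j\epsilon\in I$ for $0\le j<T$. Let $X$ consist of the cones $C_{u,t_j}$ with $u\in N_g$, and take $V$ from Lemma~\ref{lem:dips}. The cone $C_{u,t_j}$ has score below $t_j+\epsilon$ exactly on
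\[
W_u=\{w\in\Delta_K:\max_i(w_i-u_i)<2\epsilon\}.
\]
These sets are disjoint. Indeed, distinct $u,u'\in N_g$ have $u_i-u_i'\ge1/g$ for some $i$. A common point $w$ would have $u_i-w_i=\sum_{i'\ne i}(w_{i'}-u_{i'})<2d\epsilon$ and $w_i-u_i'<2\epsilon$. This gives $1/g<2K\epsilon$, contrary to the choice of $g$.

\emph{Step 2 (a cheap level).} Let $E_j\subseteq\R^X/V$ be spanned by the cones of levels $t_j$ and above, with $E_T=0$. As $\dim E_0\le D+1$, some $j$ has $\dim E_j/E_{j+1}\le(D+1)/T$. Choose $Z\subseteq N_g$ with $|Z|\le(D+1)/T$ such that the cones $C_{v,t_j}$, $v\in Z$, span $E_j/E_{j+1}$. For each $u\in N_g\setminus Z$ there is then a vector $z_u\in V$ with entry 1 at $C_{u,t_j}$ whose other nonzero entries lie at cones $C_{v,t_j}$ with $v\in Z$, or at higher levels.

\emph{Step 3 (background).} Let $H$ bound the absolute values of all entries of all $z_u$. Define $b\in\R^X$ to be $2H$ at $C_{v,t_j}$ for $v\notin Z$, $H$ at $C_{v,t_j}$ for $v\in Z$ and at all higher levels, and 0 at lower levels. Then $b+z_u\ge0$ has a total mass $m$ that does not depend on $u$. Its entry at $C_{u,t_j}$ is $2H+1$, and its other entries of level $t_j$ are at most $2H$.

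Choose $\Omega$ so large that $\alpha\Omega>m$ and $m_0=(1-\alpha)\Omega-2H-\frac12\ge0$. Add mass $m_0$ at $F_{t_j}$ and mass $\Omega-m-m_0>0$ at $F_{t_j+\epsilon}$ to $b+z_u$. Divide by $\Omega$ to obtain $P_u$.

\emph{Step 4 (the dips).} Put $t=t_j+\epsilon$, and let $w\notin W_u$. Cones of higher levels have score at least $t$. At most one cone of level $t_j$ has score below $t$, and it is not $C_{u,t_j}$. So the mass with score below $t$ is at most $m_0+2H<(1-\alpha)\Omega$. The flats alone give mass $\Omega-m>(1-\alpha)\Omega$ with score at most $t$. This is (D1).

At $w=u$ no score is below $\slo$, and mass $m_0+2H+1>(1-\alpha)\Omega$ has score $t_j$. This is (D2). Lemma~\ref{lem:dips} gives $|N_g|-|Z|\le k+1$, and $|N_g|=\binom{g+d}d$.

(b) Set aside $k$ points of $N$. At every other point $u$, store the number of blocks with $S_U(u)\le s$ for each $s$ in the grid $\{\slo+i\epsilon/4:0\le i\le\lceil4B/\epsilon\rceil+1\}$. Let $\bar q(u)$ be the first grid value at which this count reaches $\kappa$, or $+\infty$ if there is none. At the points set aside, obtain $\bar q(u)=\qhat_A(u)$ by a re-check. Then $\bar q\ge\qhat_A$ on $N$. Output the minimiser of $\ip u{\bar\beta}+2\bar q(u)$.

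Let $\qhat_A(w^*)\in I$. Some $u\in N$ has $\norm{u-w^*}_1\le\epsilon/4$~\cite[Lemma~4]{calqa}. The Lipschitz bound and the grid spacing give $\bar q(u)\le\qhat_A(w^*)+\epsilon/8+\epsilon/4$. As $\bar\beta$ has range at most 2, $\ip{u-w^*}{\bar\beta}\le\epsilon/4$. Thus $f_A(\hat w)\le\ip u{\bar\beta}+2\bar q(u)\le f_A(w^*)+\epsilon$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:max} (maximal inequality)}\label{app:max}
\begin{IEEEproof}
\emph{Step 1 (band-limited functions).} We recall the Plancherel--P\'olya bound. If a continuous $G\in L^2(\R^d)$ has spectrum in $[-R,R]^d$ and $R\delta\ge1$, then
\begin{equation}\label{eq:pp}
\sum_Q\sup_Q|G|^2\le C_dR^d\norm G_2^2 .
\end{equation}
To see this, fix a Schwartz function $\nu$ with $\hat\nu=1$ on $[-1,1]^d$, and let $\nu_R=R^d\nu(R\,\cdot)$. Then $G=G*\nu_R$, so $|G|^2\le\norm\nu_1\,(|G|^2*|\nu_R|)$ by Cauchy--Schwarz. Since $|\nu_R(z)|\le C_dR^d(1+|z|/\delta)^{-d-1}$, we have $\sum_Q\sup_{u\in Q}|\nu_R(u-v)|\le C_dR^d$ for every $v$. This gives~\eqref{eq:pp}.

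\emph{Step 2 (dyadic pieces).} Write $\phi(x,c)=\sum_\tau\phi_\tau(x)e^{2\pi i\tau c}$, and let $\hat\phi_\tau$ be the Fourier transform of $\phi_\tau$, extended by zero to $\R^d$. Then
\[
\ip\phi{\psi_{u,s}}=\sum_{|\tau|>\tau_0}\hat\psi(-\tau)\,e^{2\pi i\tau s}\,\hat\phi_\tau(\tau u).
\]
The series converges absolutely and uniformly by Cauchy--Schwarz, as $|\hat\phi_\tau|\le\norm{\phi_\tau}_2$.

For $j\ge0$ let $G_j(u,s)$ be the part of the series with $2^j\tau_0<|\tau|\le2^{j+1}\tau_0$. Let $a_j^2$ be the sum of $\norm{\phi_\tau}_2^2$ over this range, and put $m_j=\min(1,1/(\epsilon2^j\tau_0))$. Parseval's identity in $s$ and Plancherel's in $u$ give
\[
\int_\T\int_{\R^d}|G_j|^2\,du\,ds\le m_j^2\,(2^j\tau_0)^{-d}a_j^2 .
\]
The spectrum of $G_j(\cdot,s)$ lies in $[-2^j\tau_0,2^j\tau_0]^d$, so~\eqref{eq:pp} applies with $R=2^j/\delta$. Hence
\[
\int_\T\sum_Q\sup_{u\in Q}|G_j(u,s)|^2ds\le C_d(\tau_0\delta)^{-d}m_j^2a_j^2 .
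\]

\emph{Step 3 (summation).} By Minkowski's inequality, the left side of the lemma is at most $C_d(\tau_0\delta)^{-d}(\sum_jm_ja_j)^2$. Apply Cauchy--Schwarz with $\sum_ja_j^2\le\norm\phi_2^2$ and $\sum_jm_j^2=O(\log(2+1/(\epsilon\tau_0)))$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:slack} and Corollary~\ref{cor:rate} (rank slack)}\label{app:slack}
\begin{IEEEproof}
Let $\gamma=(\alpha-\eta)/4$. In Steps 1--6, constants $C$ depend only on $d$, $B$ and $\gamma$. An accurate plan stays accurate on a smaller window, so assume $B\le\frac14$. By decreasing $c$ we may also assume $\epsilon\le B/6$. Put
\[
\lambda=20\epsilon/\gamma,\qquad m=\lceil(k+2)^{1/d}\rceil,\qquad\delta=2\lambda m .
\]
Then $\delta^d\le C(k+2)\epsilon^d$ and $\log(2+\delta/\epsilon)\le C\log(k+2)$. If the theorem fails for $c$, then
\begin{equation}\label{eq:small}
(D+1)\,\delta^d\log(2+\delta/\epsilon)\le Cc .
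\end{equation}
We derive a contradiction for small $c$. Note that~\eqref{eq:small} also makes $\delta$ small.

\emph{Step 1 (rows).} Let $v(w)=\frac12(w_1,\dots,w_d)$. The image $v(\Delta_K)$ contains the cube $Q_0=[0,\frac1{2d}]^d$. Represent $\T$ by $[\slo-\frac14,\slo+\frac34)$. To a point $\omega=(x,c')\in\Xi$ assign the linear row with
\[
\zeta=(c'+\tfrac12x_1,\dots,c'+\tfrac12x_d,c').
\]
Its entries are at least $-\frac12$, its range is at most $\frac12$, and its score is $c'+\ip x{v(w)}$.

Partition $\Xi$ into finitely many boxes within which scores differ by at most $\epsilon$ at every $w$. Let $X$ contain one representative of each box, as a one-row block, and let $\pi:\Xi\to X$ map each point to its representative. For $\phi\in L^2(\Xi)$, let $\pi_*\phi\in\R^X$ hold the integrals of $\phi$ over the boxes.

Take $V$ from Lemma~\ref{lem:dips}, and let $\mathcal F=\{\xi\circ\pi:\xi\in V^\perp\}$. Then $\dim\mathcal F\le D+1$, $\mathcal F$ contains the constants, and $\phi\perp\mathcal F$ implies $\pi_*\phi\in V$. Let $\Pi$ be the orthogonal projection of $L^2(\Xi)$ onto $\mathcal F$.

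\emph{Step 2 (pencils and their low frequencies).} Let $\chi$ be the uniform density on $[-\epsilon,\epsilon]\subset\T$. The pencil $\chi_{u,s}$ is a probability density on $\Xi$. Fix a smooth, even, compactly supported $\vartheta:\R\to[0,1]$ that equals 1 on $[-1,1]$, and put $C_0=\norm{\check\vartheta'}_1$. Let $c_1=\min(1,\gamma/(2dC_0))$ and $\tau_0=\lfloor c_1/\delta\rfloor$. For small $\delta$ we have $\tau_0\ge1$ and $c_1/2\le\tau_0\delta\le1$.

Split $\chi=\chi^\lo+\psi$, where $\chi^\lo$ has Fourier coefficients $\hat\chi(\tau)\vartheta(\tau/\tau_0)$. Then $\psi$ satisfies the hypotheses of Lemma~\ref{lem:max}. Also, $\chi^\lo$ is the convolution of $\chi$ with the periodisation of $\tau_0\check\vartheta(\tau_0\,\cdot)$, so $\norm{(\chi^\lo)'}_1\le C_0\tau_0$.

For a grid cube $Q$ with centre $u_0$, and a level $s$, define functions on $\Xi$ by
\[
b^\lo=\sup_{u\in Q}|\chi^\lo_{u,s}-\chi^\lo_{u_0,s}|,\qquad b^\hi=\sup_{u\in Q}|\Pi\psi_{u,s}| .
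\]
As $|\ip x{u-u_0}|\le d\delta/4$, the value $b^\lo(x,c')$ is at most the integral of $|(\chi^\lo)'|$ over the interval of length $d\delta/2$ centred at $c'-s+\ip x{u_0}$. Therefore
\[
\norm{b^\lo}_1\le\tfrac12d\delta C_0\tau_0\le\gamma/4\qquad\text{for all }Q,s .
\]

\emph{Step 3 (a blind cube).} Take an orthonormal basis $(\phi_i)$ of $\mathcal F$ and put $\Pi_\omega=\sum_i\phi_i(\omega)\phi_i$. Then $(\Pi\psi_{u,s})(\omega)=\ip{\Pi_\omega}{\psi_{u,s}}$ and $\int\norm{\Pi_\omega}_2^2\,d\omega=\dim\mathcal F$. Apply Lemma~\ref{lem:max} to $\phi=\Pi_\omega$ and integrate over $\omega$:
\[
\int_\T\sum_Q\norm{b^\hi}_2^2\,ds\le C(D+1)\log(2+\delta/\epsilon).
\]
For small $\delta$, at least $(4d\delta)^{-d}$ grid cubes lie in $Q_0$. Average over these cubes and over $s\in[\slo+\frac B3,\slo+\frac{2B}3]$. By~\eqref{eq:small}, some pair $(Q,s)$ has $\norm{b^\hi}_2^2\le Cc$. For small $c$ this gives $\norm{b^\hi}_1\le\norm{b^\hi}_2\le\gamma/4$. Fix this pair, and put $b=b^\lo+b^\hi$ and $\mu=\norm b_1\le\gamma/2$.

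\emph{Step 4 (a common background).} For $u\in Q$ let
\begin{align*}
y_u&=\chi_{u,s}+b-(\chi^\lo_{u,s}-\chi^\lo_{u_0,s})-\Pi\psi_{u,s}\\
&=\chi^\lo_{u_0,s}+b+(\psi_{u,s}-\Pi\psi_{u,s}).
\end{align*}
The first line shows $y_u\ge\chi_{u,s}\ge0$. In the second line only the bracket depends on $u$, and it is orthogonal to $\mathcal F$. So $\pi_*y_u-\pi_*y_{u'}\in V$ for all $u,u'\in Q$, and $\int y_u=1+\mu$. It follows that $y_u/(1+\mu)$ is a probability density within total variation $\mu$ of $\chi_{u,s}$.

\emph{Step 5 (scores of a pencil).} Under $\chi_{u,s}$, the slope $x$ is uniform and $c'$ is within $\epsilon$ of $s-\ip xu$. No wrap-around occurs, because $|\ip xu|\le\frac14$, $\epsilon\le B/6$ and $B\le\frac14$. So the score of $\pi(\omega)$ at $w$ is within $2\epsilon$ of $s+\ip x{v(w)-u}$. Put
\[
t=s+3\epsilon,\qquad W_u=\{w:\norm{v(w)-u}_\infty<\lambda\}.
\]
For $w\notin W_u$, the variable $\ip x{v(w)-u}$ is symmetric and has density at most $1/\lambda$. Hence, under $\pi_*\chi_{u,s}$, the score is below $t$ with probability at most $\frac12+5\epsilon/\lambda=\frac12+\gamma/4$. It is at most $t$ with probability at least $\frac12$. At the point $w_u\in\Delta_K$ with $v(w_u)=u$, all scores lie in $[s-2\epsilon,s+2\epsilon]\subseteq I$.

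\emph{Step 6 (the dips).} Let
\[
m_1=\alpha+\eta,\qquad m_2=3\gamma,\qquad m_0=1-m_1-m_2 .
\]
Then $m_0\ge1-2\alpha\ge0$, $m_0+\frac12m_1=1-\alpha-\gamma$ and $m_0+m_1=1-\alpha+\eta+\gamma$. Let $P_u$ put mass $m_0$ on $F_s$, mass $m_2$ on $F_t$, and $m_1\pi_*y_u/(1+\mu)$ on $X$. By Steps 4 and 5, for $w\notin W_u$,
\begin{align*}
P_u(S(w)<t)&\le1-\alpha-\gamma+\gamma/4+\mu<1-\alpha,\\
P_u(S(w)\le t)&\ge1-\alpha+2\gamma-\mu>1-\alpha .
\end{align*}
At $w_u$ we have $P_u(S(w_u)<\slo)\le\mu<1-\alpha$ and
\[
P_u(S(w_u)\le t-\epsilon)\ge1-\alpha+\eta+\gamma-\mu>1-\alpha+\eta .
\]
Also $t-\epsilon=s+2\epsilon\in I$. Let $u$ run over the centres of the $m^d$ subcubes of side $2\lambda$ that tile $Q$. The sets $W_u$ are disjoint, so Lemma~\ref{lem:dips} gives $m^d\le k+1$. This contradicts $m^d\ge k+2$ and proves the theorem.

\emph{Corollary.} The lower bound is the theorem for $k\ge2$. For the upper bound, let $k_0\ge2$ be a constant such that the list of Theorem~\ref{thm:screen} has at most $k_0(\delta/\epsilon)^d$ points. For $k_0\le k\le\epsilon^{-d}$, apply that theorem with $\delta=\epsilon(k/k_0)^{1/d}\in[\epsilon,1]$.
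\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{calqa} X. Liu, R. Liu, Y. Liu, H. Huo, Y. Yang, and P. S. Nielsen, ``CALQA: Conformal screening of forecast-ensemble configurations from one mergeable state,'' arXiv:2610.13249, 2026.
\bibitem{cqr} Y. Romano, E. Patterson, and E. Cand\`es, ``Conformalized quantile regression,'' in \emph{NeurIPS}, 2019.
\bibitem{yang} Y. Yang and A. K. Kuchibhotla, ``Selection and aggregation of conformal prediction sets,'' \emph{J. Amer. Statist. Assoc.}, vol.~120, 2025.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{violations} J. Matou\v{s}ek, ``On geometric optimization with few violated constraints,'' \emph{Discrete Comput. Geom.}, vol.~14, 1995.
\bibitem{lms} D. M. Mount, N. S. Netanyahu, K. Romanik, R. Silverman, and A. Y. Wu, ``A practical approximation algorithm for the LMS line estimator,'' \emph{Comput. Statist. Data Anal.}, vol.~51, 2007.
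\bibitem{cf} B. Chazelle and J. Friedman, ``A deterministic view of random sampling and its use in geometry,'' \emph{Combinatorica}, vol.~10, 1990.
\bibitem{mcut} J. Matou\v{s}ek, ``Cutting hyperplane arrangements,'' \emph{Discrete Comput. Geom.}, vol.~6, 1991.
\bibitem{am} S. Arya and D. M. Mount, ``Approximate range searching,'' \emph{Comput. Geom.}, vol.~17, 2000.
\bibitem{fm} G. D. da Fonseca and D. M. Mount, ``Approximate range searching: The absolute model,'' \emph{Comput. Geom.}, vol.~43, 2010.
\bibitem{bgiks} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' in \emph{Allerton}, 2008; numbering as in arXiv:0804.4666.
\bibitem{bagchi} A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich, ``Deterministic sampling and range counting in geometric data streams,'' \emph{ACM Trans. Algorithms}, vol.~3, 2007.
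\bibitem{mergeable} P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, ``Mergeable summaries,'' in \emph{PODS}, 2012.
\bibitem{ganguly} S. Ganguly, ``Lower bounds on frequency estimation of data streams,'' in \emph{CSR}, 2008.
\bibitem{lnw} Y. Li, H. L. Nguyen, and D. P. Woodruff, ``Turnstile streaming algorithms might as well be linear sketches,'' in \emph{STOC}, 2014.
\bibitem{natterer} F. Natterer, \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem{chazelle} B. Chazelle, \emph{The Discrepancy Method}. Cambridge Univ. Press, 2000.
\bibitem{mp} J. I. Munro and M. S. Paterson, ``Selection and sorting with limited storage,'' \emph{Theoret. Comput. Sci.}, vol.~12, 1980.
\bibitem{cgw} N. E. \c{C}ekirge, W. Gay, and D. P. Woodruff, ``Multipass linear sketches for geometric LP-type problems,'' arXiv:2507.11484, 2025.
\bibitem{msv} N. Megow, C. Stein, and J. Verschae, ``Distributionally robust search: The power of information and the limits of moments,'' arXiv:2611.04559, 2026.
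\end{thebibliography}

\end{document}
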